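# Cascade Submodular Maximization with Customer Fatigue: Approximation Schemes and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Yuan study how to select and sequence quiz questions for a customer who may quit at any point. They give a $(1-1/e-\epsilon)/4$ approximation and show that beating $1-1/e$ is NP-hard. The customer in their hard instances, however, never quits. We ask what happens when she continues after an answer with probability at most a constant $\beta<1$. We show that the problem then has a $(1-\epsilon)$ approximation in time $n^{O(\log n)}$, for every subadditive utility. The running time is polynomial for coverage utilities, and for assortment optimization under any random utility model with a bounded revenue ratio. Under a standard complexity hypothesis, the quasi-polynomial time is essentially necessary for the entropy utility, and the $1-1/e$ barrier returns for polynomial-time algorithms as $\beta\to1$. The hard entropy functions come from the quantum Lovász local lemma. For random utility models with arbitrary revenues, the best polynomial-time ratio is exactly $1-\beta$.

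## 1. Introduction

An online retailer who wants to learn about a new visitor can ask her a few questions. Each answer improves her profile, but it also uses up some of her patience. Tang and Yuan (2019) capture this trade-off in the cascade browse model. The customer reads a list in order, answers or skips each question, and may leave after any of them. The designer maximizes the expected utility of the answered set, for example its entropy. The same model describes a shopper who builds a consideration set while scanning a product list.

The known hardness result for this model is a reduction from maximum coverage in which every question is answered with certainty. It therefore leaves a basic question open:

> *Does the $1-1/e$ barrier survive if every answer carries some risk of losing the customer?*

The answer depends on both the utility and the time allowed. Two features define our setting.

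**Fatigue.** After answering a question, the customer continues with probability at most $\beta<1$. She thus gives at most $1/(1-\beta)$ answers on average.

**Long lists.** We place no restriction on answer-through-rates or on what happens after a skip. A customer may pass over thousands of items and respond to three, as shoppers do. Good lists can therefore be long, and enumerating short lists does not solve the problem.

### 1.1. Summary of Contributions

Table 1 gives our results for constant $\beta\in(0,1)$ and $\epsilon>0$. The approximation schemes are randomized. The negative results assume that 3SAT needs time $2^{N^{1-o(1)}}$ (Section 3.2).

**Table 1. Approximation ratios under fatigue**

| Utility | Polynomial time | Time $n^{O(\log n)}$ |
|---|---|---|
| Coverage; random utility with bounded revenue ratio | $1-\epsilon$ | $1-\epsilon$ |
| Entropy; monotone submodular | at least $1-\beta$; no approximation scheme; at most $1-1/e+2(1-\beta)^{1/3}$ | $1-\epsilon$ |
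| Random utility with arbitrary revenues | exactly $1-\beta$ | $1-\epsilon$ |

Thus any constant amount of fatigue removes the NP-hardness of approximation, unless NP has randomized quasi-polynomial algorithms. It also separates coverage from entropy, which are equally hard without fatigue. For entropy, the exponent $\log n$ cannot be lowered to $(\log n)^{1-\zeta}$ for any $\zeta>0$. Our algorithms do not need submodularity, so they handle assortment problems with unequal revenues.

All proofs appear in the appendix.

## 2. Literature Review

### 2.1. Cascade Models

For additive utility, Kempe and Mahdian (2008) and Aggarwal et al. (2008) solve the cascade problem by sorting and dynamic programming. Our warm-up algorithm is theirs, and only its guarantee for non-additive utilities is new. For submodular utility, Tang and Yuan (2019) obtain $(1-1/e-\epsilon)/4$. Asadpour et al. (2020) obtain $1-1/e$ when patience does not depend on the items shown. Our hard instances lie in the dependent click model of Guo et al. (2009), where a user leaves only after a click.

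### 2.2. Assortment Optimization

Under general ranking preferences, assortment optimization is NP-hard to approximate within $n^{1-\epsilon}$ (Aouad et al. 2018). We reuse their preference lists in Theorem 2. Aouad et al. (2019) give an approximation scheme for multinomial logit choice among independently clicked products, without abandonment. Feldman et al. (2019) study short preference lists. In our problem the preference lists are arbitrary, and browsing keeps the consideration set small.

### 2.3. Submodular Optimization with Small Probabilities

The closest work is that of Badanidiyuru et al. (2016). They select an unordered set whose elements appear independently with small probabilities, under a constant budget on the expected number that appear. They note that coverage is easy in this setting. For general submodular functions, they rule out an approximation scheme by a reduction from densest subgraph. Lemma 1 adapts that reduction. Their function is the case $d=2$ of our family and gives a bound of about $0.865$. We lower the bound to $1-1/e+\epsilon$ and realize the functions as entropies, using Shearer (1985), Sattath et al. (2016) and He et al. (2019).

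Our scheme guesses a small sample and then solves a linear program. This method goes back to Arora et al. (1995), Lipton et al. (2003) and Barman (2015). Here it must also handle order, exits that depend on answers, and utilities of unbounded range.

## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

Let $\Omega$ be a set of $n\ge2$ questions. A customer who reads $q$ answers it with probability $p_q^+$, and then continues with probability $c_q^+$. She chooses "Prefer Not to Answer" (PNA) with probability $p_q^-$, and then continues with probability $c_q^-$. Otherwise she exits. We group these possibilities into four outcomes.

| Outcome | Probability |
|---|---|
| answer and continue | $a_q=p_q^+c_q^+$ |
| answer and exit | $h_q=p_q^+(1-c_q^+)$ |
| exit without answering | $\ell_q=1-p_q^+-p_q^-c_q^-$ |
| *pass* (PNA and continue) | $1-u_q$, where $u_q=a_q+h_q+\ell_q$ |

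Outcomes are independent across slots, so we may draw them all in advance. Let $c_q=1-h_q-\ell_q$. The reachability of slot $i$ in a sequence $Q$ is $C_{Q[i]}=\prod_{j<i}c_{Q[j]}$. We write $\oplus$ for concatenation and $\mathcal A+q$ for $\mathcal A\cup\{q\}$.

**Assumption 1 (Fatigue).** $c_q^+\le\beta<1$ for every $q$.

Let $K=1/(1-\beta)$. Assumption 1 gives $u_q\le K(1-c_q)$. The customer exits at most once, so every sequence satisfies
$$\sum_i C_{Q[i]}\,u_{Q[i]}\le K.\tag{1}$$

**Assumption 2.** The utility $g$ is nonnegative and subadditive, $g(\emptyset)=0$, and $g$ is given by a value oracle.

Write $g_q=g(\{q\})$ and $W(\mathcal S)=\sum_{q\in\mathcal S}g_q$, so that $g(\mathcal S)\le W(\mathcal S)$. Monotone submodular utilities satisfy Assumption 2. One example is the *entropy utility*, where $g(\mathcal S)$ is the joint entropy, in any fixed unit, of the attributes revealed by $\mathcal S$.

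### 3.2. Problem Formulation

Let $\mathcal J(Q)$ be the random set of answered questions, and let $f(Q)=\mathbb E[g(\mathcal J(Q))]$.

> **P1:** Maximize $f(Q)$ over sequences of distinct questions, subject to $|Q|\le b$.

We denote an optimal solution by $Q^*$.

Our lower bounds assume *Almost-ETH*: for no $\zeta>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\zeta}})$. For randomized algorithms we assume its randomized version. Manurangsi (2026) formulates this hypothesis and reports that ETH itself has been refuted.

The density of a vertex set is the fraction of its pairs that are edges. Almost-ETH has two consequences for an $n$-vertex graph $G$ and an integer $k$.

- **(D1)** For every constant $\delta>0$, no polynomial-time algorithm distinguishes "$G$ has a $k$-clique" from "every $k$-set has density at most $\delta$" (Manurangsi 2026, Theorem 1).
- **(D2)** For some absolute constant $\delta_0>0$ and every $\zeta>0$, no $O(n^{(\log n)^{1-\zeta}})$-time algorithm distinguishes "$G$ has a $k$-clique" from "every $k$-set has density at most $1-\delta_0$" (Braverman et al. 2017; see Manurangsi 2026, Section 1).

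**Theorem 1.** *Assume Almost-ETH and fix $\beta\in(0,1)$. The following hold for P1 with entropy utility.*

*(a) There is an absolute constant $\epsilon_0>0$ such that, for every $\zeta>0$, no $O(n^{(\log n)^{1-\zeta}})$-time algorithm has ratio $1-\epsilon_0\beta$.*

*(b) No polynomial-time algorithm has a constant ratio larger than*
$$\min\left\{\frac{2}{(1+\beta)(2-\beta)},\ \ 1-\frac1e+2(1-\beta)^{1/3}\right\}.$$

We now describe the construction. Given $G$, $k$ and a constant $T>0$, let the questions be the vertices, and set
$$b=k,\qquad p_q^+=T/k,\qquad p_q^-=1-T/k,\qquad c_q^+=\beta,\qquad c_q^-=1.\tag{2}$$
Let $N_T=\min\{\Pi,F\}$, where $\Pi$ is Poisson with mean $T$ and $F$ is independent of $\Pi$ with $\Pr[F>j]=\beta^j$ for $j\ge0$. For large $k$, this approximates the number of answers to a quiz of length $k$.

**Lemma 1.** *Let $\varphi,\psi$ be nondecreasing functions with $0\le\varphi(j),\psi(j)\le2j$ and $\varphi(1)>0$. Suppose that each graph has a utility $g$, computable from the graph in polynomial time, such that*

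- *$0\le g(\mathcal S)\le2|\mathcal S|$ for all $\mathcal S$;*
- *$g(\mathcal S)\ge\varphi(|\mathcal S|)$ for cliques;*
- *$g(\mathcal S)\le\psi(|\mathcal S|)$ for independent sets.*

*Under Almost-ETH, no polynomial-time algorithm has a constant ratio larger than $\mathbb E\psi(N_T)/\mathbb E\varphi(N_T)$ on the instances (2).*

We therefore need a utility that is much larger on cliques than on independent sets and is submodular for every graph. Fix an integer $d\ge2$ and define
$$Z(\mathcal S)=\sum_{\mathcal I\subseteq\mathcal S,\ \mathcal I\text{ independent}}(-1/d)^{|\mathcal I|}.$$
Call $\mathcal S$ *good* if $Z$ is positive on all its subsets. Let $\tilde Z(\mathcal S)=Z(\mathcal S)$ for good $\mathcal S$, and $\tilde Z(\mathcal S)=0$ otherwise. This is Shearer's bound in the Lovász local lemma.

**Lemma 2.** *The function $1-\tilde Z$ is monotone and submodular. It equals $\min\{1,|\mathcal S|/d\}$ on cliques. Moreover, $\tilde Z(\mathcal S)\le(1-1/d)^{|\mathcal S|}$, with equality on independent sets.*

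**Lemma 3.** *For every rational $\nu\in[0,1)$, the function $\min\{1-\tilde Z,\,1-\nu\}$ is an entropy utility.*

The questions in Lemma 3 reveal very many attributes. Theorem 1 thus concerns algorithms that access the entropy through its values, as those of Tang and Yuan do.

### 3.3. Connection to Assortment Optimization

Now regard $\Omega$ as a set of products with revenues $\gamma_q>0$, and $\mathcal J(Q)$ as the consideration set. In a *random utility model*, the customer has a random ranking of the products and the no-purchase option, independent of her browsing. She takes her favorite among the considered products and no purchase. Let $g(\mathcal S)$ be the expected revenue from consideration set $\mathcal S$.

This function need not be monotone or submodular. It is subadditive, because the favorite in a union is the favorite in one of its parts. For nonempty $\mathcal S$ it also satisfies
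$$g(\mathcal S)\ge\min_{q\in\mathcal S}g_q.\tag{3}$$
Indeed, a customer who would buy the lowest-revenue product of $\mathcal S$ on its own buys something from $\mathcal S$. Monotone utilities satisfy (3) as well.

We call $\Delta=\max_q\gamma_q/\min_q\gamma_q$ the *revenue ratio*. Up to scaling, weighted coverage functions are the case $\Delta=1$.

**Theorem 2.** *Assume Almost-ETH and fix $\beta\in(0,1)$. For random utility models with arbitrary revenues, no polynomial-time algorithm for P1 has a constant ratio larger than $1-\beta$. This holds even when the model is an explicit list of $n+1$ rankings.*

## 4. Warming Up: Selection and Sequencing from Singleton Values

### 4.1. Algorithm Design

Our first algorithm ignores all interactions between questions. It maximizes the upper bound
$$\bar f(Q)=\sum_iC_{Q[i]}\,p^+_{Q[i]}\,g_{Q[i]}\ \ge\ f(Q).$$

**Algorithm 1.**

1. Discard the questions with $p_q^+=0$. Number the others in nonincreasing order of $\theta_q=p_q^+g_q/(1-c_q)$.
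2. Compute $V(i,j)=\max\{V(i+1,j),\ p_i^+g_i+c_iV(i+1,j-1)\}$, where $V=0$ if $j=0$ or no questions remain.
3. Return the subsequence $Q^{\rm Alg1}$ that attains $V(1,b)$.

### 4.2. Performance Analysis

**Theorem 3.** *If $g$ satisfies (3), then $f(Q^{\rm Alg1})\ge(1-\beta)f(Q^*)$.*

**Contribution to assortment optimization.** By Theorem 2, no polynomial-time algorithm has a better guarantee for general random utility models, although Algorithm 1 uses only the $n$ singleton revenues. For submodular utilities, Theorems 1 and 3 show that the unavoidable loss in polynomial time is $\Theta(\beta)$.

## 5. An Approximation Scheme under the General Model

### 5.1. Algorithm Design

We cut an optimal sequence into a constant number of blocks, each of which is either a single question or a stretch that the customer usually passes entirely. The effect of such a stretch is nearly determined by a vector that is additive over its questions. We guess these vectors and match them with a linear program.

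Fix $\epsilon\in(0,1/2]$ and set
$$M=\lceil 9K/\epsilon\rceil,\qquad \eta=\epsilon/M^2,\qquad L=\lceil M/\eta\rceil.$$
Let $v=\max_qp_q^+g_q$, which we may assume is positive. Then $v\le f(Q^*)\le nv$. By trying the scalings $g/(2^iv)$ for $0\le i\le\log_2n$, we may assume that $1\le f(Q^*)\le2$.

Define the *size* of a question as
$$s_q=u_q+p_q^+g_q,$$
and let $s(Q)$ be the total size of $Q$. Questions of size zero are always passed, and we delete them.

**Lemma 4.** *Some prefix $Q^\diamond$ of $Q^*$ satisfies $f(Q^\diamond)\ge(1-\epsilon)f(Q^*)$ and $s(Q^\diamond)\le M$.*

**Definition 1 (Signature).** The signature $\phi_q$ is a vector with the coordinates $s_q,u_q,\ell_q$ and, for each $\mathcal A\subseteq\Omega$ with $|\mathcal A|\le L$, the two coordinates
$$\frac{a_q\,g(\mathcal A+q)}{1+W(\mathcal A)}\qquad\text{and}\qquad\frac{h_q\,g(\mathcal A+q)}{1+W(\mathcal A)}.$$

By subadditivity, all these quantities lie in $[0,s_q]$, even if $|\mathcal A|>L$. We write $\phi(B)=\sum_{q\in B}\phi_q$, and $\|\cdot\|$ denotes the maximum norm.

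**Definition 2.** A number $\tau\ge1$ is *admissible* if, for every finite list of questions $q_i$ (repetitions allowed) and real numbers $\lambda_i$,
$$\mathbb E\Big\|\sum_i\xi_i\lambda_i\phi_{q_i}\Big\|\le\tau\Big(\sum_i\lambda_i^2s_{q_i}^2\Big)^{1/2},$$
where the $\xi_i$ are independent uniform signs.

This parameter controls the number of samples needed to describe a block.

**Lemma 5.** *(a) For every utility, $\tau=\sqrt{2\ln(6+4(n+1)^L)}$ is admissible. (b) For a random utility model with revenue ratio at most $\Delta$, $\tau=15\Delta$ is admissible under every scaling of $g$.*

Given an admissible $\tau$, set $t=\lceil(24L\tau/\eta^2)^2\rceil$. Call $q$ *big* if $s_q>1/t$. A *guess* consists of:

- a number $m\le3L$ of blocks, each labeled *heavy* or *light*;
- an assignment of at most $Mt$ big questions to blocks, with exactly one in each heavy block;
- for each light block $j$, a list of at most $t$ questions, which defines $z_j=\frac{\eta}{t}\sum_{q\text{ in the list}}\phi_q/s_q$.

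For each guess we solve the following linear feasibility problem.

> **P2:** Find $x_{qj}\ge0$ subject to
>
> (C1) $\sum_jx_{qj}\le1$ for every $q$, and $\sum_{q,j}x_{qj}\le b$;
>
> (C2) if $q$ is big or $j$ is heavy, then $x_{qj}=1$ if the guess assigns $q$ to $j$, and $x_{qj}=0$ otherwise;
>
> (C3) $\|\sum_qx_{qj}\phi_q-z_j\|\le\eta^2$ for every light $j$.

To compare candidates we use
$$f_L(Q)=\sum_{|\mathcal S|\le L}\Pr[\mathcal J(Q)=\mathcal S]\,g(\mathcal S)\ \le\ f(Q),$$
which can be computed exactly in time $n^{L+O(1)}$.

**Algorithm 2.**

1. For each scaling and each guess, solve P2.
2. If P2 is feasible, place each question $q$ independently in block $j$ with probability $x_{qj}$, and in no block with the remaining probability.
3. Concatenate the blocks, using any order within a block. Keep the result if its length is at most $b$.
4. Return the kept sequence $Q^{\rm Alg2}$ with the largest $f_L$ in the original units, or the empty sequence if none was kept.

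### 5.2. Performance Analysis

We first show that small blocks with similar signatures are interchangeable. In the next lemma a question may occur more than once. Its occurrences have independent outcomes, and $g$ is applied to the set of answered questions.

**Lemma 6.** *Suppose that $s(P)+s(P')\le2M$, that $s(B),s(B')\le2\eta$, and that $\|\phi(B)-\phi(B')\|\le3\eta^2$. Then*
$$|f(P\oplus B\oplus P')-f(P\oplus B'\oplus P')|\le80M\eta^2.$$

Scan $Q^\diamond$, closing the current nonempty block whenever the next question would bring its size above $\eta$. This gives $Q^\diamond=B_1\oplus\dots\oplus B_m$. Each block either has size at most $\eta$ (light) or is one question of size above $\eta$ (heavy). Two consecutive blocks have total size above $\eta$, so $m\le2M/\eta+1\le3L$.

**Lemma 7.** *For some guess, P2 is feasible, and with probability at least $1/4$ the rounded blocks $B_1',\dots,B_m'$ satisfy all of the following:*

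- *they contain at most $b$ questions in total;*
- *$B_j'=B_j$ for every heavy $j$;*
- *$\|\phi(B_j')-\phi(B_j)\|\le3\eta^2$ for every light $j$.*

These lemmas give our main algorithmic result.

**Theorem 4.** *With probability at least $1/4$, $f(Q^{\rm Alg2})\ge(1-500\epsilon)f(Q^*)$. The running time is $n^{\tau^2\,{\rm poly}(K/\epsilon)}$ times a polynomial in the bit length of the data.*

Repeating the rounding makes the failure probability exponentially small. Rescaling $\epsilon$ and applying Lemma 5 gives the following.

**Corollary 5.** *For constant $\beta<1$ and $\epsilon>0$, P1 has a randomized $(1-\epsilon)$ approximation in time $n^{O(\log n)}$ for every subadditive utility. The time is polynomial for coverage utilities and for random utility models with a constant revenue ratio.*

**Contribution to assortment optimization.** Corollary 5 needs no parametric form for the choice model. Theorem 2 shows that the bound on the revenue ratio cannot be dropped from its second statement.

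## 6. Extensions

### 6.1. Extension 1: Few Answers without Fatigue

Algorithm 2 uses Assumption 1 only through inequality (1) for $Q^*$. The left side of (1) is at most $1+\mathbb E|\mathcal J(Q)|$. Corollary 5 therefore holds whenever an optimal quiz collects at most a given constant number of answers in expectation.

On the negative side, Lemma 1 remains valid for $\beta=1$, with $N_T=\Pi$. The instances (2) are then instances of the problem of Badanidiyuru et al. (2016) with budget $T$. For $T=d$, the proof of Theorem 1(b) excludes every ratio above $(1-1/e)/(1-d^{-1/2})$. Under Almost-ETH, their problem thus has no polynomial-time $(1-1/e+\epsilon)$ approximation once the budget is a large enough constant.

### 6.2. Extension 2: Choosing Whether to Offer PNA

Suppose that each question has two versions, with and without PNA, and that both satisfy Assumption 1. Index the variables of P2 by versions, and let (C1) bound the total over both versions of a question. The rounding then picks at most one version and block for each question, independently across questions. The proofs use only this independence and the feasibility of subsequences, so Theorem 4 continues to hold.

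## 7. Conclusion

When every answer carries a constant risk of exit, near-optimal quizzes can be found in quasi-polynomial time. In polynomial time, coverage admits an approximation scheme, entropy does not, and general assortment revenue has threshold exactly $1-\beta$.

We have not determined the exact polynomial-time ratio for submodular utilities at a given $\beta$. Our entropy lower bounds do not cover questions with a bounded number of possible answers. The exponents in Algorithm 2 are also large, so a practical scheme remains to be found.

## Appendix

### Proof of Lemma 1

The number $N$ of answers to a quiz of length $k$ is distributed as $\min\{{\rm Bin}(k,T/k),F\}$. A shorter quiz receives stochastically fewer answers. A $k$-clique, in any order, has value at least $\mathbb E\varphi(N)$.

Suppose that the questions of a feasible $Q$ span at most $\delta k^2$ edges. Let $\mathcal R\supseteq\mathcal J(Q)$ be the questions of $Q$ whose pre-drawn outcome is an answer. A given edge lies in $\mathcal R$ with probability $(T/k)^2$, and conditioned on this, $\mathbb E|\mathcal R|\le T+2$. If $\mathcal R$ contains no edge, then $\mathcal J(Q)$ is independent. Hence
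$$f(Q)\le\mathbb E\psi(N)+2\delta T^2(T+2).$$

As $k\to\infty$, $N$ converges in distribution to $N_T$ with bounded second moment. So $\mathbb E\varphi(N)\to\mathbb E\varphi(N_T)$, and likewise for $\psi$.

Consider an algorithm whose ratio exceeds the stated bound. For a small enough constant $\delta$ and all $k$ above a constant $k_0$, its output spans more than $\delta k^2$ edges whenever $G$ has a $k$-clique. No feasible output does so in the other case of (D1). The inputs with $k\le k_0$ can be decided by enumeration. This contradicts (D1). $\square$

### Proof of Lemma 2

Let $\Gamma(q)$ be the set of neighbors of $q$. For $q\notin\mathcal A$,
$$Z(\mathcal A+q)=Z(\mathcal A)-Z(\mathcal A\setminus\Gamma(q))/d.\tag{4}$$

We first prove a standard inequality (see Scott and Sokal 2005). If $\mathcal A$ is good, $\mathcal B\subseteq\mathcal A$, and $\mathcal X$ is any set, then
$$\frac{Z(\mathcal B\setminus\mathcal X)}{Z(\mathcal B)}\le\frac{Z(\mathcal A\setminus\mathcal X)}{Z(\mathcal A)}.\tag{5}$$
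We use induction on $|\mathcal A|$. Both sides equal one if $\mathcal A\cap\mathcal X=\emptyset$. Otherwise pick $q\in\mathcal A\cap\mathcal X$ and write
$$\frac{Z(\mathcal A\setminus\mathcal X)}{Z(\mathcal A)}=\frac{Z((\mathcal A-q)\setminus\mathcal X)}{Z(\mathcal A-q)}\cdot\frac{Z(\mathcal A-q)}{Z(\mathcal A)},$$
and similarly for $\mathcal B$. The first factors compare by induction. If $q\in\mathcal B$, the second factors compare by (4) and the induction hypothesis for the set $\Gamma(q)$. If $q\notin\mathcal B$, the second factor is one for $\mathcal B$ and at least one for $\mathcal A$. This proves (5).

By (4) and (5), if $\mathcal A$ is good and $Z(\mathcal A+q)>0$, then $Z(\mathcal B+q)>0$ for all $\mathcal B\subseteq\mathcal A$. In that case $\mathcal A+q$ is good. It follows that for all $\mathcal A$ and $q\notin\mathcal A$,
$$\tilde Z(\mathcal A)-\tilde Z(\mathcal A+q)=\min\{\tilde Z(\mathcal A),\ \tilde Z(\mathcal A\setminus\Gamma(q))/d\}.\tag{6}$$
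Indeed, both sides vanish if $\mathcal A$ is not good. Both equal $Z(\mathcal A)$ if $\mathcal A$ is good and $Z(\mathcal A+q)\le0$. In the remaining case (6) is (4).

By (6), $\tilde Z$ is nonincreasing. The right side of (6) is therefore nonincreasing in $\mathcal A$, which is submodularity. It is also at least $\tilde Z(\mathcal A)/d$, which gives $\tilde Z(\mathcal S)\le(1-1/d)^{|\mathcal S|}$. The values on cliques and independent sets follow from the definition of $Z$. $\square$

### Proof of Lemma 3

Attach a finite-dimensional complex vector space to every vertex and every edge of $G$, and let $\mathcal H$ be their tensor product. The *local factors* of a vertex $q$ are those attached to $q$ and to its incident edges. A *configuration* assigns to each $q$ a subspace $V_q\subseteq\mathcal H$ of dimension $\dim\mathcal H/d$. This subspace must be the tensor product of a subspace of the local factors of $q$ with all the other factors. Two vertices share a local factor exactly when they are adjacent.

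We use the following theorem (He et al. 2019, Theorem 1.3; the inequality is due to Sattath et al. 2016). For each vertex set $\mathcal S$, every configuration satisfies
$$\dim\sum_{q\in\mathcal S}V_q\le(1-\tilde Z(\mathcal S))\dim\mathcal H,\tag{7}$$
and for suitable dimensions of the factors, some configuration attains equality.

Tensoring a factor with an additional space preserves relative dimensions. By taking common multiples, we can therefore choose dimensions that suit every $\mathcal S$ and make $\nu\dim\mathcal H$ an integer.

The configurations form a product of Grassmannians, which is irreducible. For each $\mathcal S$, those that attain equality in (7) form a nonempty Zariski-open subset. Hence one configuration attains equality for all $\mathcal S$ at once. Apply a generic linear map from $\mathcal H$ onto a space of dimension $(1-\nu)\dim\mathcal H$. The image of $\sum_{q\in\mathcal S}V_q$ then has dimension
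$$\min\{1-\tilde Z(\mathcal S),\,1-\nu\}\cdot\dim\mathcal H.$$

Choose a basis for the image of each $V_q$. These vectors define a finite matroid over $\mathbb C$. A matroid that is representable over some field is representable over a finite field $\mathbb F$ (Rado 1957), so we replace the vectors by such a representation.

Let $X$ be a uniformly random vector over $\mathbb F$. For each representing vector $y$, create the attribute $\langle y,X\rangle$, and let $q$ reveal the attributes of its own basis. The entropy of a set of attributes is $\log|\mathbb F|$ times the rank of their vectors. This is the required function, up to the choice of unit. $\square$

### Proof of Theorem 1

*(a)* Take $d=2$, $\nu=0$ and $T=1$, and assume $k\ge2$. Then $g(\mathcal S)=1$ if $\mathcal S$ contains an edge, and $g(\mathcal S)=1-2^{-|\mathcal S|}$ otherwise. Thus $g(\mathcal S)\le\min\{1,|\mathcal S|/2\}$. Equality holds on cliques, and the shortfall on a nonadjacent pair is $1/4$.

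Suppose that $G$ has a $k$-clique. With $N$ as in the proof of Lemma 1, we have $f(Q^*)=\mathbb E\min\{1,N/2\}\le1$. Let $Q$ have ratio $1-\epsilon_0\beta$, and extend it to length $k$ by appending questions. This does not lower its value.

Each pair of questions in $Q$ is exactly the answered set with probability at least $\beta k^{-2}(1-1/k)^{k-2}\ge\beta/(ek^2)$. If $Q$ has $w$ nonadjacent pairs, then
$$\frac{w\beta}{4ek^2}\le f(Q^*)-f(Q)\le\epsilon_0\beta.$$
Hence $w\le16e\,\epsilon_0\binom k2$. For $\epsilon_0=\delta_0/50$, the density of $Q$ exceeds $1-\delta_0$. Testing this density distinguishes the two cases of (D2).

*(b)* Let $g=\min\{1-\tilde Z,1-\nu\}$ for a constant $\nu>0$. By Lemma 2, $g(\mathcal S)=1-\nu$ once $|\mathcal S|\ge d\ln(1/\nu)$. Smaller sets have constant size, so $g$ is computable in polynomial time.

Apply Lemma 1 with $\varphi(j)=\min\{j/d,1-\nu\}$ and $\psi(j)=1-(1-1/d)^j$, and let $\nu\to0$. For every $d$ and $T$, this excludes all ratios above
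$$\frac{\mathbb E[1-(1-1/d)^{N_T}]}{\mathbb E\min\{1,N_T/d\}}.\tag{8}$$

For $d=2$ and $T\to\infty$, the numerator tends to $1/(2-\beta)$ and the denominator to $(1+\beta)/2$. This gives the first bound.

For the second, put $x=(1-\beta)^{1/3}$ and $T=d=\lceil x^{-2}\rceil$. Since $N_T\le\Pi$, the numerator is at most $1-1/e$. The denominator is at least
$$1-\frac{\mathbb E|\Pi-d|}{d}-\Pr[F<d]\ \ge\ 1-d^{-1/2}-(d-1)(1-\beta)\ \ge\ 1-2x.$$
If $2x\le1/e$, then $(1-1/e)/(1-2x)\le1-1/e+2x$. Otherwise the claimed bound exceeds one and is trivial. $\square$

### Proof of Theorem 2

Number the vertices $1,\dots,n$, fix $\epsilon\in(0,1)$, and let $R=\lceil n/\epsilon\rceil$. Product $q$ has revenue $R^q$. With probability $R^{-q}$ the customer has type $q$. This type ranks first the non-neighbors $i<q$ of $q$, in any order, then $q$, and then no purchase. With the remaining probability the customer buys nothing.

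Type $q$ contributes exactly one to $g(\mathcal S)$ if $q\in\mathcal S$ and $q$ is adjacent to all smaller members of $\mathcal S$. Otherwise it contributes at most $1/R$. Therefore:

- $g(\mathcal S)\le2|\mathcal S|$ for all $\mathcal S$;
- $g(\mathcal S)\ge|\mathcal S|$ on cliques;
- $g(\mathcal S)\le(1+\epsilon)\min\{1,|\mathcal S|\}$ on independent sets.

Lemma 1 excludes all ratios above $(1+\epsilon)/\mathbb EN_T$. As $T\to\infty$, this tends to $(1+\epsilon)(1-\beta)$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$

### Proof of Theorem 3

Deleting a question with $p_q^+=0$ does not lower $\bar f$. Suppose that $q$ has reachability $C$ and is directly followed by $q'$. Exchanging them changes $\bar f$ by $C(1-c_q)(1-c_{q'})(\theta_{q'}-\theta_q)$. Some maximizer of $\bar f$ is therefore sorted by $\theta$, and the dynamic program finds one. Hence $\bar f(Q^{\rm Alg1})\ge\bar f(Q^*)\ge f(Q^*)$.

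Assumption 1 gives $1-c_q\ge h_q\ge(1-\beta)p_q^+$, so $g_q\ge(1-\beta)\theta_q$ for every $q$. Condition on the customer reaching a question $q$ of $Q^{\rm Alg1}$ with answered set $\mathcal A$.

- If $\mathcal A=\emptyset$, she exits at $q$ with utility $g_q$ with probability $h_q\ge(1-\beta)p_q^+$.
- If $\mathcal A\neq\emptyset$, she exits at $q$ with probability $1-c_q$. Every question she has then answered has index at least $\theta_q$, so by (3) the utility is at least $(1-\beta)\theta_q$.

In both cases, exits at $q$ contribute at least $(1-\beta)p_q^+g_q$. Multiplying by the reachability of $q$ and summing over $q$ gives $f(Q^{\rm Alg1})\ge(1-\beta)\bar f(Q^{\rm Alg1})$. $\square$

### Proof of Lemma 4

Let $Q^\diamond$ consist of the slots of $Q^*$ with reachability at least $\epsilon$. The remaining suffix is feasible on its own and is reached with probability below $\epsilon$. Subadditivity gives $f(Q^*)\le f(Q^\diamond)+\epsilon f(Q^*)$. This is the truncation argument of Kempe and Mahdian (2008) and Tang and Yuan (2019).

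By (1), $\sum_{q\in Q^\diamond}u_q\le U:=K/\epsilon$. Keep each question of $Q^\diamond$ independently with probability $1/(2U)$. Consider the event that $q$ is kept and its outcome is an answer, while all other kept questions are passed. By the union bound, this event has probability at least $p_q^+/(4U)$. It yields utility $g_q$, and the events for different $q$ are disjoint.

Every kept subsequence is feasible, so
$$\frac1{4U}\sum_{q\in Q^\diamond}p_q^+g_q\le f(Q^*)\le2.$$
Hence $s(Q^\diamond)\le9U\le M$. $\square$

### Proof of Lemma 5

Put $\sigma^2=\sum_i\lambda_i^2s_{q_i}^2$.

*(a)* Each coordinate of the signed sum is sub-Gaussian with parameter $\sigma$. There are $D\le3+2(n+1)^L$ coordinates, so the expected maximum absolute value is at most $\sigma\sqrt{2\ln(2D)}$.

*(b)* The first three coordinates contribute at most $3\sigma$. We show that each of the two remaining families contributes at most $(2+4\Delta)\sigma$. This suffices because $7+8\Delta\le15\Delta$.

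Let $y_i=\lambda_ia_{q_i}$ for the first family and $y_i=\lambda_ih_{q_i}$ for the second. Since $s_q\ge p_q^+(1+g_q)$,
$$\sum_iy_i^2\le\sigma^2,\qquad\sum_iy_i^2g_{q_i}\le\sigma^2,\qquad\sum_iy_i^2g_{q_i}^2\le\sigma^2.\tag{9}$$

Normalize the revenues to lie in $[1,\Delta]$, and absorb all scale factors into a finite measure $\mu$ on rankings. Let $\mathcal U_q$ be the set of rankings that place $q$ above no purchase, and let $\mathcal U_{\mathcal A}=\bigcup_{q\in\mathcal A}\mathcal U_q$. Then $\mu(\mathcal U_q)\le g_q$ and $\mu(\mathcal U_{\mathcal A})\le W(\mathcal A)$.

For a ranking $\omega\in\mathcal U_{\mathcal A}\cap\mathcal U_q$, compare $q$ with the favorite product in $\mathcal A$. Let $o_\omega(\mathcal A,q)$ be the revenue of the less preferred one, or $\gamma_q$ if they coincide. Then
$$g(\mathcal A+q)=g(\mathcal A)+g_q-\int_{\mathcal U_{\mathcal A}\cap\mathcal U_q}o_\omega(\mathcal A,q)\,d\mu(\omega).\tag{10}$$

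Fix $\omega$, and order the indices $i$ with $\omega\in\mathcal U_{q_i}$ by preference. For any $\mathcal A$ with $\omega\in\mathcal U_{\mathcal A}$, the value $o_\omega(\mathcal A,q_i)$ is constant and at most $\Delta$ on a prefix of this order. On the remaining suffix it equals $\gamma_{q_i}$. Hence $|\sum_i\xi_iy_i\,o_\omega(\mathcal A,q_i)|$, summed over these indices, is at most
$$Y(\omega)=\Delta\max_{\text{prefixes}}\Big|\sum\xi_iy_i\Big|+\max_{\text{suffixes}}\Big|\sum\xi_iy_i\gamma_{q_i}\Big|,$$
which does not depend on $\mathcal A$.

Doob's $L^2$ maximal inequality gives $\mathbb EY(\omega)^2\le16\Delta^2\sum_{i:\,\omega\in\mathcal U_{q_i}}y_i^2$. By (9), $\mathbb E\int Y^2d\mu\le16\Delta^2\sigma^2$. By (10) and the Cauchy–Schwarz inequality,
$$\Big|\sum_i\xi_iy_i\,g(\mathcal A+q_i)\Big|\le W(\mathcal A)\Big|\sum_i\xi_iy_i\Big|+\Big|\sum_i\xi_iy_ig_{q_i}\Big|+\sqrt{W(\mathcal A)}\Big(\int Y^2d\mu\Big)^{1/2}.$$
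Divide by $1+W(\mathcal A)$, maximize over $\mathcal A$, and take expectations. The result is at most $\sigma+\sigma+4\Delta\sigma$. $\square$

### Proof of Lemma 6

Draw all outcomes in advance. Let $N_0$ be the number of occurrences in $P$ and $P'$ whose outcome is an answer, and let $W_0$ be the sum of their singleton values. By independence,
$$\mathbb EW_0\le2M,\qquad\mathbb E[N_0(1+W_0)]\le4M+4M^2.\tag{11}$$

Condition on the outcomes in $P$ and $P'$. If $P$ contains an exit, the two sequences have the same utility. Otherwise let $\mathcal A$ and $\mathcal A'$ be the answered sets of $P$ and of $P\oplus P'$. Both have cardinality at most $N_0$ and $W$-value at most $W_0$.

*Linearizing one block.* Let $Y$, $Y_0$ and $Y_q$ be the utilities of $P\oplus B\oplus P'$, $P\oplus P'$ and $P\oplus q\oplus P'$. Define
$$\hat Y=Y_0+\sum_{q\in B}(Y_q-Y_0).$$
Let $J$ be the number of outcomes in $B$ other than pass, and let $W_B$ be the sum of $g_q$ over the answer outcomes in $B$.

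If $J\le1$, then $Y=\hat Y$. Otherwise
$$Y-\hat Y=\big[Y+(J-1)Y_0\big]-\sum_{q\in B\text{ not passed}}Y_q,$$
and both terms lie in $[0,JW_0+W_B]$. We have $\mathbb E[J\mathbf 1_{J\ge2}]\le\mathbb E[J(J-1)]\le s(B)^2$. Also $\mathbb E[W_B\mathbf 1_{J\ge2}]\le\sum_qp_q^+g_q\sum_{q'}u_{q'}\le s(B)^2$. The conditional expectation of $|Y-\hat Y|$ is therefore at most $4\eta^2(1+W_0)$. The same holds for $B'$.

*Comparing the linearizations.* The conditional expectation of $\hat Y$ is
$$g(\mathcal A')+\sum_{q\in B}\big[a_qg(\mathcal A'+q)+h_qg(\mathcal A+q)+\ell_qg(\mathcal A)-u_qg(\mathcal A')\big].$$
If $N_0\le L$, each of the four sums is a coordinate of $\phi(B)$ times a factor in $[0,1+W_0]$ that does not depend on $B$. Replacing $B$ by $B'$ then changes the expression by at most $12\eta^2(1+W_0)$.

If $N_0>L$, each of the four sums lies in $[0,2\eta(1+W_0)]$ for both blocks. The change is then at most $8\eta(1+W_0)\le8\eta N_0(1+W_0)/L$.

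Now take expectations and use (11), $L\ge M/\eta$ and $M\ge18$. The total difference is at most
$$20\eta^2(1+2M)+32\eta^2(1+M)\le80M\eta^2.\qquad\square$$

### Proof of Lemma 7

We use the standard symmetrization inequality for independent random vectors:
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le2\,\mathbb E\Big\|\sum_i\xi_iX_i\Big\|.\tag{12}$$

*The guess.* The sequence $Q^\diamond$ contains at most $Mt$ big questions. These include the questions of the heavy blocks, since $1/t\le\eta$. Guess them, their blocks and the labels correctly.

For a light block $B_j$, make $t$ independent draws. Each draw returns $q\in B_j$ with probability $s_q/\eta$, and nothing otherwise. The resulting vector $z_j$ has mean $\phi(B_j)$. By (12) and admissibility,
$$\mathbb E\|z_j-\phi(B_j)\|\le2\tau\eta/\sqrt t\le\eta^2.$$
Some list therefore has error at most $\eta^2$. With these lists, the indicator vector of $B_1,\dots,B_m$ is feasible for P2.

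*The rounding.* Let $x$ be any feasible solution for this guess, and let $X_{qj}$ be the rounded indicators. By (C2), heavy blocks and big questions are placed deterministically. For a light block $j$, the size coordinate of (C3) gives $\sum_qx_{qj}s_q\le\eta+\eta^2\le1$. By (12), admissibility and Jensen's inequality,
$$\mathbb E\Big\|\sum_q(X_{qj}-x_{qj})\phi_q\Big\|\le2\tau\Big(\sum_{q\text{ not big}}x_{qj}s_q^2\Big)^{1/2}\le\frac{2\tau}{\sqrt t}\le\frac{\eta^2}{12L}.$$

By Markov's inequality and a union bound over at most $3L$ blocks, all rounding errors are at most $\eta^2$ with probability at least $3/4$. In that event, the triangle inequality gives $\|\phi(B_j')-\phi(B_j)\|\le3\eta^2$.

The number of selected questions is a sum of independent Bernoulli variables with mean at most the integer $b$. Such a sum has a median no larger than the ceiling of its mean (Jogdeo and Samuels 1968), so it is at most $b$ with probability at least $1/2$. Both events hold together with probability at least $1/4$. $\square$

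### Proof of Theorem 4

Consider the correct scaling and the event of Lemma 7, and let $Q'=B_1'\oplus\dots\oplus B_m'$. Each light block satisfies $s(B_j')\le s(B_j)+3\eta^2\le2\eta$.

Transform $Q^\diamond$ into $Q'$ by replacing one block at a time. Since $L\le2M/\eta$, every intermediate sequence has size at most $M+9L\eta^2\le2M$. Lemma 6 gives
$$f(Q')\ge f(Q^\diamond)-3L\cdot80M\eta^2\ge f(Q^\diamond)-480\epsilon.$$
Applying (11) to all of $Q'$ gives $f(Q')-f_L(Q')\le(4M+4M^2)/L\le\epsilon$. By Lemma 4 and $f(Q^*)\ge1$,
$$f(Q^{\rm Alg2})\ge f_L(Q^{\rm Alg2})\ge f_L(Q')\ge(1-482\epsilon)f(Q^*).$$

There are $O(\log n)$ scalings and $(3Ln)^{O(Lt)}$ guesses. Each guess requires a linear program with $n^{O(L)}$ constraints and one evaluation of $f_L$. Since $L={\rm poly}(K/\epsilon)$ and $t\le\tau^2\,{\rm poly}(K/\epsilon)$, the running time is as claimed. $\square$
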